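# A Penalty Dichotomy for Lossy MDL When Codebooks Have Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lossy Minimum Description Length (MDL) proposal of Madiman, Harrison and Kontoyiannis charges $\frac12\log n$ for each unit of model complexity. They show that this prevents overfitting among i.i.d. codebooks. We ask whether the coefficient $\frac12$ can be lowered when the competing codebooks are arbitrary random processes. In lossless compression any positive coefficient suffices.

We consider memoryless sources with finite source and reproduction alphabets, whose optimal reproduction distribution is unique and has full support. The answer is decided by the minimal coding variance. When it vanishes, the critical coefficient is exactly $\frac12$, even against a single competitor. When it is positive, the critical coefficient is at most $\frac5{12}$.

For a class of uniform sources we also find the exact $\log\log n$ term. This gives a ternary source for which the proposed penalty is too small. For a binary source with erasures, the coefficient $\frac12$ is needed even against a stationary ergodic competitor.

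## 1 Introduction

Let $\{X_n\}$ be a memoryless source with distribution $P$ on a finite alphabet $A$. Let $\hat A$ be a finite reproduction alphabet and $\rho:A\times\hat A\to[0,\infty)$ a distortion measure. The distortion ball around $x_1^n$ is

$$B(x_1^n,D)=\Big\{y_1^n:\ \sum_{i\le n}\rho(x_i,y_i)\le nD\Big\}.$$

By a *codebook process* we mean any probability measure $Q$ on $\hat A^{\mathbb N}$. It assigns to the data the idealized code-length $-\log Q(B(X_1^n,D))$; see [2]. Logarithms are natural, "w.p.1" means with probability one, and "i.o." means infinitely often.

**Standing assumptions.** The distribution $P$ has full support, and

$$E\min_y\rho(X,y)<D<D_{\max}=\min_yE\rho(X,y).$$

The output distribution $Q^*$ achieving the rate-distortion function $R=R(D)$ is unique and has full support. These are the conditions defining the class $\mathbb S(D)$ of [1], at a nontrivial distortion level, except that we allow $A\neq\hat A$. We also write $Q^*$ for the corresponding i.i.d. process.

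The lossy MDL estimate (LMDLE) of [1] minimizes the idealized code-length of $Q_\theta$ plus a penalty $\frac12k(\theta)\log n$, where the integer $k(\theta)$ measures complexity. For i.i.d. codebooks, and under a technical condition, Theorem 2 of [1] says that the LMDLE is eventually no more complex than $Q^*$. For general codebooks such a statement depends on the *gain*

$$G_n(Q)=\log\frac{Q(B(X_1^n,D))}{Q^*(B(X_1^n,D))}.$$

In the lossless case the corresponding ratio is a nonnegative martingale, so the gain is bounded above w.p.1, whatever $Q$ is. Likelihood-ratio bounds of this kind underlie the consistency of lossless MDL [7]. In the lossy case, the competitive optimality results of [2][3] hold up to terms of order $\log n$. That is the order of the penalty itself, so the constant matters.

We show that a fixed process can gain $(\frac12-o(1))\log n$ infinitely often exactly when the minimal coding variance is zero. The same condition governs the pointwise redundancy [3][4]. Fan [8] recently showed that it also determines the logarithmic term of the expected redundancy. Those results allow an unrelated code at each block length, whereas here one process serves for all $n$.

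## 2 The Critical Penalty

Let $\{Q_\theta;\theta\in\Theta\}$ be a countable family of codebook processes with $Q_{\theta^*}=Q^*$. Consider

$$\hat\theta_n=\arg\min_\theta\big[-\log Q_\theta(B(X_1^n,D))+\ell(\theta)+\alpha k(\theta)\log n\big],$$

where $k(\theta)$ is a nonnegative integer and $\sum_\theta e^{-\ell(\theta)}<\infty$. For finite $\Theta$, the choice $\ell=0$, $\alpha=\frac12$ gives the LMDLE of [1]. Define

$$\alpha^*=\inf\Big\{\alpha:\ \text{for every } Q,\ \ \limsup_n \frac{G_n(Q)}{\log n}\le\alpha\ \text{ w.p.1}\Big\}.$$

If $\alpha>\alpha^*$, then for every such family

$$k(\hat\theta_n)\le k(\theta^*)\quad\text{eventually, w.p.1.}\tag{1}$$

Indeed, whenever $k(\hat\theta_n)>k(\theta^*)$, the mixture $Q\propto\sum_\theta e^{-\ell(\theta)}Q_\theta$ has $G_n(Q)\ge\alpha\log n-O(1)$. If $\alpha<\alpha^*$, then (1) fails for some two-element family $\{Q^*,Q\}$ with complexities $0$ and $1$ and with $\ell=0$. So $\alpha^*$ is the critical coefficient.

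Let $\lambda=-R'(D)>0$, and put

$$j(x)=-\log\sum_yQ^*(y)e^{-\lambda(\rho(x,y)-D)},\qquad r(x,y)=e^{j(x)-\lambda(\rho(x,y)-D)}.$$

The Kuhn–Tucker conditions of rate-distortion theory [17] give

$$\sum_xP(x)r(x,y)=1,\qquad\sum_yQ^*(y)r(x,y)=1.\tag{2}$$

They also give $E\rho(X,Y)=D$ and $Ej(X)=R$ under the joint law $P(x)Q^*(y)r(x,y)$. Under that law, set

$$\sigma^2=\operatorname{Var}j(X),\qquad d(x)=E[\rho\mid X=x],\qquad v=E\operatorname{Var}(\rho\mid X),\qquad\gamma=\frac{\operatorname{Var}d(X)}{v}.$$

Here $\sigma^2$ is the minimal coding variance of [3], also called the dispersion. We have $v>0$, since otherwise $\rho$ would not depend on $y$.

**Theorem 1 (Dichotomy)** Under the standing assumptions:

1. If $\sigma^2=0$, then $\alpha^*=\frac12$. Moreover, for every sequence $\omega_n\to\infty$ there is a codebook process $Q$ with
$$G_n(Q)\ge\tfrac12\log n-\omega_n\quad\text{i.o., w.p.1.}\tag{3}$$
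2. If $\sigma^2>0$, then $\alpha^*\le\frac5{12}$.

Thus no source in this class has a critical coefficient strictly between $\frac5{12}$ and $\frac12$. We do not determine $\alpha^*$ when $\sigma^2>0$, and we do not claim that $\frac5{12}$ is sharp.

The next result addresses the boundary case $\alpha=\frac12$.

**Theorem 2 (Second Order)** Under the standing assumptions, every codebook process $Q$ satisfies

$$\limsup_n\frac{G_n(Q)-\frac12\log n}{\log\log n}\le\gamma\quad\text{w.p.1.}\tag{4}$$

If $\gamma=0$, then $G_n(Q)\le\frac12\log n+O(1)$ w.p.1. Suppose now that:

i. $P$ is uniform, and the columns $\rho(\cdot,y)$ are permutations of one another;

ii. the matrix $(e^{-\lambda\rho(x,y)})$ is square and invertible.

Then $\sigma^2=0$, and some $Q$ achieves equality in (4) w.p.1.

## 3 Examples

**Example 1. Fair and Biased Coins.** Take a Bernoulli($p$) source with Hamming distortion and $0<D<\min(p,1-p)$, as in Example 2 of [1]. Here $\sigma^2=0$ exactly when $p=\frac12$, and in that case $\gamma=0$. For the fair coin, no competitor gains more than $\frac12\log n+O(1)$, and every penalty $\frac12\log n-\omega_n$ with $\omega_n\to\infty$ is defeated by some competitor. For every biased coin, any $\alpha>\frac5{12}$ gives (1).

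**Example 2. A Ternary Source.** Let $P$ be uniform on three letters, and take

$$(\rho(x,y))=\begin{pmatrix}0&1&1\\1&0&2\\2&2&0\end{pmatrix},\qquad D=\tfrac47.$$

The Kuhn–Tucker conditions hold with $e^{-\lambda}=\frac12$ and $Q^*=(\frac16,\frac7{18},\frac49)$. The matrix $(2^{-\rho(x,y)})$ is invertible, so $Q^*$ is unique. We find $d=(15,11,10)/21$ and $\operatorname{Var}\rho=\frac{26}{49}$, so $\gamma=\frac7{344}>0$. By Theorem 2, there is a two-element family on which the LMDLE with the penalty of [1] overfits i.o., w.p.1. The LMDLE conclusion of [1, Theorem 2] therefore does not extend to arbitrary codebook processes.

**Example 3. Erasures.** Let $P$ be uniform on $\{0,1\}$ and $\hat A=\{0,1,\mathsf e\}$. Choose $p<\frac12$ with binary entropy $\frac12\log2$, and put $\lambda=\log\frac{1-p}p$. Use Hamming distortion on $\{0,1\}$, and let

$$\rho(x,\mathsf e)=\rho_{\mathsf e}=\lambda^{-1}\log(2-2p),\qquad D=\tfrac12(p+\rho_{\mathsf e}).$$

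The standing assumptions hold with slope $\lambda$, $Q^*=(\frac14,\frac14,\frac12)$, $R=\frac14\log2$ and $\sigma^2=\gamma=0$.

The competitors constructed for Theorems 1 and 2 are not stationary. In Example 3, requiring stationarity does not lower the threshold.

**Theorem 3 (A Stationary Competitor)** In Example 3, for every $\omega_n\to\infty$, there is a stationary ergodic $Q$ satisfying (3).

## 4 A Martingale Bound

Below, $c$ and $C$ are positive constants depending only on $(P,\rho,D)$, and $\asymp$ denotes equality up to such factors. Write $P_y(x)=P(x)r(x,y)$ for the optimal backward channel. Put

$$S_n=\sum_{i\le n}(\rho(X_i,y_i)-D),\qquad T_n=\sum_{i\le n}(d(X_i)-D),\qquad J_n=\sum_{i\le n}j(X_i),$$

and let $r_n=\prod_{i\le n}r(X_i,y_i)=e^{J_n-\lambda S_n}$. Both $S_n$ and $r_n$ depend on a word $y_1^n$. Then

$$F_n(Q):=e^{J_n}Q(B(X_1^n,D))=\sum_{y_1^n}Q(y_1^n)\,r_n\,e^{\lambda S_n}\mathbf 1\{S_n\le0\}\ \le\ M_n:=\sum_{y_1^n}Q(y_1^n)\,r_n.\tag{5}$$

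By (2), $M_n$ is a nonnegative martingale of mean one.

**Lemma 1** W.p.1,

$$G_n(Q)=\log F_n(Q)+\tfrac12\log n+\frac{T_n^2}{2vn}+O(1).$$

*Proof.* Let $\psi_n(s)=-\sum_{i\le n}\log\sum_yQ^*(y)e^{-s(\rho(X_i,y)-D)}$. The expansion of [5][6], also used in [1], states that under our assumptions

$$-\log Q^*(B(X_1^n,D))=\sup_{s\ge0}\psi_n(s)+\tfrac12\log n+O(1)\quad\text{w.p.1.}$$

The function $\psi_n$ is concave, with $\psi_n(\lambda)=J_n$, $\psi_n'(\lambda)=T_n$ and $\psi_n'''=O(n)$. By the law of the iterated logarithm (LIL), both $T_n$ and $\psi_n''(\lambda)+vn$ are $O(\sqrt{n\log\log n})$. Taylor's formula gives $\sup\psi_n=J_n+T_n^2/(2vn)+o(1)$. ∎

Since $\sup_nM_n<\infty$ w.p.1, Lemma 1 and the LIL prove the upper bounds in Theorem 2. In particular, $\alpha^*\le\frac12$. This much follows quickly from known results. What remains is to decide when $F_n$ can return to the order of $M_n$ infinitely often.

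## 5 Tree Codebooks

In this section $\sigma^2=0$, so $r_n=e^{nR-\lambda S_n}$. We start from a random block code of length $N$ and let it grow as a tree code [11] at rate $R$. At a fixed time it is unlikely to cover the data, but over a long window it is likely to do so at least once. A similar effect is known for the minimum of a branching random walk [9], and we borrow the change of measure and second moment method of that theory [10].

Fix integers $m<N<N'$ and a number $1\le K\le e^{NR}$. Let $q_i$ be distributions on $\hat A$, with $q_i=Q^*$ unless $m<i\le N$. Let $t_n$ be the largest power of two not exceeding $e^{nR}/K$.

Draw $t_N$ root words of length $N$, with independent letters of laws $q_i$. For $N\le n<N'$, give each node of length $n$ exactly $t_{n+1}/t_n$ children, each extended by an independent $Q^*$-letter. Let $Q$ choose a leaf uniformly and then repeat a fixed letter forever. A node of length $n$ carries mass $1/t_n\ge Ke^{-nR}$.

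Fix $x_1^m$. Let $\nu$ be the law of independent pairs $(X_i,Y_i)\sim q_i(y)P_y(x)$, conditioned on $X_1^m=x_1^m$. Put

$$\tau=\min\{n\ge N:S_n\le0\},\qquad\Lambda=\prod_{i\le N}\sum_yq_i(y)r(X_i,y).$$

**Lemma 2** Let $H\subset\{\Lambda\le K\}$ be an event determined by $X_1^{N'}$. Then, over the source and the code,

$$\Pr\Big(H,\ \max_{N<n\le N'}F_n(Q)\ge K\ \Big|\ X_1^m=x_1^m\Big)\ge\frac cK\,\nu(H,\ N<\tau\le N')^2.$$

*Proof.* Call a node of length $n\in(N,N']$ a *hit* if its word has $\tau=n$. A hit gives $F_n(Q)\ge K$. Let $Z$ be the number of hits multiplied by $\mathbf 1_H$.

At a hit, $-C\le S_n\le0$, so $r_n\asymp Kt_n$. Changing measure by $r_n$ shows that, for any $f\ge0$,

$$E\sum_{\text{hits }w}f(X,w)\asymp K^{-1}E_\nu\big[f(X,Y_1^\tau);\ N<\tau\le N'\big].\tag{6}$$

In particular, $EZ\ge cK^{-1}\nu(H,N<\tau\le N')$.

Now condition on $X$ and on the word of a hit $w$. No ancestor or descendant of $w$ is a hit. Consider hits whose last common ancestor with $w$ has length $i\ge N$. For such a hit, of length $n$,

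$$t_n/t_i\le2e^{(n-i)R}\le2e^{-\lambda S_i}\,r_n/r_i.$$

By (2), with $X$ fixed, $r_n/r_i$ is a mean-one martingale in the fresh $Q^*$-letters. Stopping it at $\tau$ shows that the expected number of these hits is at most $2e^{-\lambda S_i}$. In the same way, since $t_n\le r_n/K$ at a hit, the other roots contribute at most $\Lambda/K$. This is at most $1$ on $H$. By (6),

$$EZ^2\le CK^{-1}E_\nu\Big[1+\sum_{N\le i<\tau\wedge N'}e^{-\lambda S_i}\Big].$$

After time $N$, the increments of $S$ under $\nu$ are i.i.d., centered and nonconstant. Hence $\beta=E_\nu e^{-\lambda(S_{N+1}-S_N)}>1$, and

$$(\beta-1)E_\nu\sum_{N\le i<\tau\wedge N'}e^{-\lambda S_i}=E_\nu\big[e^{-\lambda S_{\tau\wedge N'}}-e^{-\lambda S_N}\big]\le C.$$

For the last inequality, the difference vanishes if $\tau=N$, and otherwise $S_{\tau\wedge N'}\ge-C$. The lemma follows from $\Pr(Z>0)\ge(EZ)^2/EZ^2$. ∎

*Proof of Theorem 1, part 1.* Take $K=1$, $q_i=Q^*$ and $N'=2N$, and let $H$ be the sure event. For fixed $m$, Donsker's theorem shows that $\nu(N<\tau\le2N)$ tends to a positive absolute constant.

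Use independent codes $Q_l$ with $N=N_l$ and $m=2N_{l-1}$. Let $N_l$ grow so fast that the bound in Lemma 2 is at least $c$ for every prefix, and $\omega_n\ge l^2$ for $n\ge N_l$. By Lévy's conditional Borel–Cantelli lemma, w.p.1 there are infinitely many $l$ with $F_n(Q_l)\ge1$ for some $n\in(N_l,2N_l]$. By Fubini's theorem we may fix codes with this property.

Let $Q=\sum_l2^{-l}Q_l$. At the times just found, Lemma 1 gives $G_n(Q)\ge\frac12\log n-l\log2-O(1)$. This proves (3), and hence $\alpha^*=\frac12$. ∎

*Proof of equality in Theorem 2.* By (i), the first system in (2) has a solution with $j$ constant. By (ii) the solution is unique, so $\sigma^2=0$. The law of $\rho(X,y)$ under $P_y$ is therefore the same for all $y$, with mean $D$.

If $\gamma=0$, use (3) with $\omega_n=\log\log\log n$. Otherwise let $s^2=\operatorname{Var}d(X)$ and $\phi=(d-D)/s$, and fix $\eta\in(0,\frac12)$. At stage $l$, take

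$$N=(l!)^2,\quad N'=\lfloor(1+\eta)N\rfloor,\quad m=2N/l^2,\quad K=l,\quad\epsilon=\sqrt{2(1-\eta)(\log l)/N}.$$

By (ii) and the full support of $Q^*$, for large $l$ there is a distribution $q$ with $\sum_yq(y)P_y=(1+\epsilon\phi)P$. Use $q_i=q$ for $m<i\le N$, so that $\Lambda=\prod_{m<i\le N}(1+\epsilon\phi(X_i))$. Let

$$H=\Big\{\Lambda\le l,\ \min_{N\le n\le N'}T_n\ge(1-\eta)\epsilon sN\Big\}.$$

By the LIL, the prefix satisfies $|T_m|\le\sqrt{N/l}$ for all large $l$, w.p.1. Uniformly over such prefixes, the following hold under $\nu$:

- $\log\Lambda$ has mean $(1-\eta+o(1))\log l$ and variance $O(\log l)$.
- For $N\le n\le N'$, $T_n$ has mean $(1+o(1))\epsilon sN$. Its maximal fluctuation has order $\sqrt N=o(\epsilon N)$.
- $S_m$ has mean $T_m$ and variance $O(m)$. The later increments of $S$ are i.i.d. and centered, with a law not depending on $l$.

The first two facts give $\nu(H)\to1$. The third shows that $\nu(N<\tau\le N')$ has a positive limit, depending on $\eta$. By Lemma 2, stage $l$ succeeds with conditional probability at least $c_\eta/l$. As before, we can fix codes for which infinitely many stages succeed w.p.1.

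Let $Q^{(\eta)}\propto\sum_ll^{-1-\eta}Q_l$. At a successful time,

$$\log F_n(Q^{(\eta)})+\frac{T_n^2}{2vn}\ge\Big(\gamma\frac{(1-\eta)^3}{1+\eta}-\eta\Big)\log l-O(1),$$

and $\log\log n\sim\log l$. By Lemma 1, a mixture of the $Q^{(\eta)}$ over $\eta=\frac13,\frac14,\dots$ achieves equality in (4). ∎

## 6 Stationary Trellis Codebooks

We now prove Theorem 3. A stationary codebook has no distinguished starting time, so we replace the tree by a random trellis [12] that works from many starting times. Put $\mu=D-p=\rho_{\mathsf e}-D>0$.

*The construction.* Fix $m$, and let $u$ be a multiple of $4$, large in terms of $m$. Divide time into alternating runs of $u$ *active* slots and $u$ slots that output $\mathsf e$. Number the active slots by $t\in\mathbb Z$.

An independent fair input bit enters at each $t$ divisible by $4$. The *state* at $t$ lists the bits that entered during $(t-b,t]$. Here $b$ is a multiple of $4$ with

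$$e^{Rb}\asymp u^{-3}e^{Ru^2+\lambda m},$$

so that $b=u^2-O(\log u)$. The output at $t$ is read from a table of independent fair bits, indexed by the state and by $t\bmod u^3$. For a fixed table, a uniformly random phase modulo $2u^3$ makes the output a stationary process $Q$.

A *window* starts in the last quarter of an active run and ends in the first quarter of the active run that comes $u$ active runs later. There are $u^4/16$ windows modulo the period. A window has $u^2$ erasure slots and $n'$ active slots, where

$$u^2-u<n'\le u^2-u/2<b.$$

Its length is $n=n'+u^2$.

A *candidate* is a window together with values for all input bits in its states. Each window has $\asymp u^{-3}e^{nR+\lambda m}$ candidates. Each candidate contributes mass $\asymp e^{-nR-\lambda m}$ to its word.

Compare the word of a candidate with $X_1^n$. For a set $U$ of its active slots, let $S(U)$ be the sum of $\rho-D$ over $U$. Call the candidate *good* if

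$$-m-1<S_n\le-m\qquad\text{and}\qquad S(U)\le C_0-\mu|U|/2\tag{7}$$

for every initial or final segment $U$ of its active slots. Let $Z$ count the good candidates. We show that $\Pr(Z>0)\ge c$, over the source and the table, with $c$ independent of $m$.

*First moment.* The error indicators of a candidate are independent fair bits. Changing measure by $r_n=e^{nR-\lambda S_n}$ makes them Bernoulli($p$).

The first condition in (7) fixes the number of errors at a value $pn'+O(u)$. Under the new measure this has probability $\asymp1/u$. Given that number, the second condition holds with probability at least $\frac12$ if $C_0$ is large. This follows from Hoeffding's inequality for sampling without replacement [16] and a union bound over $U$. Therefore $EZ\asymp u^4\cdot u^{-3}\cdot u^{-1}=1$.

*Second moment.* First take two candidates with different starting slots modulo the period. View each error indicator as an edge joining a source bit to a table entry. The edges of each candidate form a matching. Passing through a shared entry, from the first matching to the second, shifts the source position by a fixed nonzero amount, because windows are shorter than half a period. So the graph has no cycle, and all these error indicators are independent.

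Next take two candidates with the same start. Since $n'<b$, the slots where their states agree form an interval. If it is empty, the candidates are again independent. All independent pairs together contribute at most $(EZ)^2$.

Otherwise, condition on the errors of the first candidate, assumed good. The shared interval is obtained from its active slots by deleting an initial segment $U$ and a final segment $U'$. The second candidate has $|U|+i$ unshared active slots for some $i\ge0$, with fresh errors. For given $U,U',i$ there are at most $Ce^{R(|U|+i)}$ such candidates.

For the second candidate to be good, its sum $S'$ over the unshared slots must lie within $1$ of $S(U)+S(U')$. Change its fresh errors to Bernoulli($p$); this introduces the factor $e^{-R(|U|+i)+\lambda S'}$. The sums $S'$ now follow a random walk with drift $-\mu$, which spends a bounded expected time in any interval of length $2$. Summing over $i$, the expected number of good second candidates is at most $Ce^{\lambda(S(U)+S(U'))}$.

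By (7), the sum of this over $U$ and $U'$ is bounded. Hence $EZ^2\le(EZ)^2+C\,EZ$, and $\Pr(Z>0)\ge c$.

*Conclusion.* A good candidate remains in the distortion ball however the first $m$ source bits are changed. Build independent trellises $Q_l$ with $u=u_l$ and $m=m_l=2u_{l-1}^2$. At stage $l$, evaluate the event $\{Z>0\}$ after replacing the first $m_l$ source bits by fresh ones. These events are independent. By Borel–Cantelli and Fubini we can fix the tables so that, w.p.1, for infinitely many $l$,

$$F_n(Q_l)\ge ce^{-\lambda m_l}\quad\text{for some }n\in[u_l^2,2u_l^2].$$

Now concatenate i.i.d. blocks. With probability proportional to $2^{-l}u_l^{-2}$, a block consists of $4u_l^2$ letters of $Q_l$. The mean block length is finite, so this process has a stationary ergodic version $Q$.

Time $1$ falls in the first half of a block of type $l$ with probability $2^{-l-1}$. Since $Q_l$ is stationary, $Q\ge2^{-l-1}Q_l$ on words of length at most $2u_l^2$. Choose $u_l$ so large that $\omega_n\ge l^2+\lambda m_l$ for $n\ge u_l^2$. Lemma 1 then gives (3). ∎

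## 7 Sources with Positive Coding Variance

It remains to prove part 2 of Theorem 1. Fix any $Q$, and let

$$V_n=-\log\big(Q(y_1^n)\,r_n\big),$$

so that the word $y_1^n$ contributes $e^{-V_n}$ to $M_n$. Let $\tilde P$ be the law under which $Y\sim Q$ and, given $Y$, the $X_i\sim P_{Y_i}$ are independent. Under $\tilde P$, both $S_n$ and $V_n$ are evaluated at $Y_1^n$. For $f\ge0$,

$$E\sum_{y_1^n}e^{-V_n}f(X_1^n,y_1^n)=\tilde Ef(X_1^n,Y_1^n).\tag{8}$$

We will also use the following fact:

$$\rho(\cdot,z)-\rho(\cdot,z')\ \text{ is nonconstant for distinct letters }z,z'.\tag{9}$$

If the difference were constant, (2) would force it to vanish. Moving mass from $z$ to $z'$ would then contradict the uniqueness of $Q^*$.

Let $N$ be large and $N'=\lfloor(1+\eta)N\rfloor$, where the small constant $\eta$ is chosen in Lemma 4. Put

$$L=(\log N)^2,\qquad a=N^{1/6}.$$

A quantity is *negligible* if it is $O(e^{-cL})$.

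We split the words according to their contribution to $M_n$. Lemma 3 shows that the light words cannot accumulate near the boundary of the ball. Lemma 4 shows that a heavy word is rarely near it.

**Lemma 3** For $N\le n\le N'$,

$$\tilde P\big(|S_n|\le L,\ V_n\ge a\mid X_1^n\big)\le CL^3a^{-1/2}+\xi_n,$$

where $\xi_n\ge0$ is a function of $X_1^n$ and $\tilde E\xi_n$ is negligible.

*Proof.* We reveal positions at which the backward channel produced pure noise. Revealing side information to simplify a posterior is a familiar device [18], and the second moment computation in Step 2 is the one used for two-source extractors [13]. Write $X,Y$ for $X_1^n,Y_1^n$.

*Step 1: side information.* Let $b=a/L^2$ and $\delta_0=\frac12\min_{x,y}r(x,y)$. The *levels* are the numbers $\delta=\delta_0,\delta_0/2,\dots$, down to the first one that is at most $b/n$. There are $O(\log N)$ of them. Let $U_1,\dots,U_n$ be i.i.d. uniform on $[0,1]$ and independent of $(X,Y)$. Define

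$$I_\delta=\{i:\ U_i\le\delta/r(X_i,Y_i)\}.$$

Fix a level, and write $I=I_\delta$. We have $\tilde P(X_i=x,\ i\in I\mid Y)=\delta P(x)$. Hence the posterior $\pi$ of $Y$ given $(X,I)$ depends only on $(I,X_{I^c})$. Given $(I,X_{I^c})$, the letters $X_I$ are i.i.d. with law $P$.

Let $\Delta(y,y')$ be the set of positions where two words differ. Call $y$ *crowded* at level $\delta$ if

$$\pi\{y':|\Delta(y,y')|\le b/\delta\}\ge e^{-L}.$$

*Step 2: words that are not crowded.* Put

$$\varphi(t)=\sum_{y\text{ not crowded}}\pi(y)e^{\mathrm itS_n}.$$

By (9), for small $|t|$ and $z\ne z'$, we have $|E_Pe^{\mathrm it(\rho(X_1,z)-\rho(X_1,z'))}|\le e^{-ct^2}$. Let $Y'$ be a conditionally independent copy of $Y$ given $(X,I)$, and let $\Delta=\Delta(Y,Y')$. Expanding $|\varphi|^2$ and averaging first over $X_I$ gives

$$\tilde E|\varphi(t)|^2\le e^{-L}+\tilde E\big[e^{-ct^2|I\cap\Delta|};\ |\Delta|>b/\delta\big].\tag{10}$$

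Given $(X,Y,Y')$, the law of $I$ is proportional to

$$\frac{\tilde P(I\mid X,Y)\,\tilde P(I\mid X,Y')}{\tilde P(I\mid X)},$$

where both factors in the numerator use the kernel defining $I_\delta$. Adding one position to $I$ multiplies each of these factors by a ratio $\delta/(r-\delta)\asymp\delta$. The denominator is a mixture of such factors, so it is also multiplied by $\asymp\delta$.

It follows that each position belongs to $I$ with probability at least $c\delta$, given $(X,Y,Y')$ and the membership of all other positions. The last term of (10) is therefore at most $e^{-ct^2b}$. So $\tilde E|\varphi(t)|$ is negligible for $\sqrt{L/b}\le|t|\le1/L$.

Esseen's inequality [14] says that a finite measure with Fourier transform $\varphi$ gives $[-L,L]$ mass at most $CL\int_{|t|\le1/L}|\varphi(t)|\,dt$. Thus

$$\tilde P\big(|S_n|\le L,\ Y\text{ not crowded}\mid X,I\big)\le CL\sqrt{L/b}+\xi,$$

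with $\xi\geq0$ and $\tilde E\xi$ negligible. Averaging over $I$ given $X$ and summing over the levels gives a bound of the form stated in the lemma.

*Step 3: words that are crowded at every level.* We show that, outside a negligible event, such a $Y$ lies in a list of size $e^{CbL}$ determined by $(X,U)$.

For each $(\delta,X,I)$, fix a maximal set of crowded words at mutual Hamming distances greater than $2b/\delta$. It has at most $e^L$ members. If $Y$ is crowded, let $\hat Y^\delta$ be the first member within distance $2b/\delta$ of $Y$.

For $\delta<\delta_0$, compare $I_{2\delta}$ with its prediction

$$I_\delta\cup\{i:\ U_i\le2\delta/r(X_i,\hat Y^\delta_i)\}.$$

They can differ only at positions $i\in\Delta(Y,\hat Y^\delta)\setminus I_\delta$ with $U_i\le\delta/\delta_0$. Given $(X,Y,I_\delta)$, the $U_i$ with $i\notin I_\delta$ are independent, and each satisfies this inequality with probability at most $\delta/\delta_0$. By the Chernoff bound, the prediction has at most $Cb$ errors outside a negligible event. Similarly, $|I_\delta|\le Cb$ at the lowest level outside a negligible event.

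Given $(X,U)$, we can now recover $Y$, level by level, from:

- the set $I_\delta$ at the lowest level;
- the index of $\hat Y^\delta$ at each level;
- the errors of each prediction;
- the at most $2b/\delta_0$ letters in which $Y$ differs from $\hat Y^{\delta_0}$, with their positions.

There are $O(\log N)$ items, each with at most $e^{Cb\log N}$ possible values. This gives the list.

Since $U$ is independent of $(X,Y)$, equation (8) applies for each fixed $U$. The probability that $Y$ is in the list and $V_n\ge a$ is therefore at most $e^{CbL-a}=e^{Ca/L-a}$, which is negligible. ∎

For the heavy words, define

$$E_n=\Big\{|S_n|\le L,\ \ V_n<a,\ \ \min_{N\le i\le n}V_i\ge-L\Big\}.$$

Let $\mathcal T$ be the event that the empirical distribution of $X_1^N$ is within $N^{-1/4}$ of $P$.

**Lemma 4** If $\sigma^2>0$ and $\eta$ is a sufficiently small constant, then

$$\sum_{N\le n\le N'}\tilde P(E_n\cap\mathcal T)\le CL^3aN^{-1/4}.$$

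*Proof.* We condition on $Y=y$ throughout, and all bounds are uniform in $y$. Up to deterministic terms, $S_n$ and $V_n$ are then sums of independent bounded variables.

Let $h=\sqrt{NL}$, and call $n\in[N,N']$ *relevant* if $|\tilde ES_n|\le h$. By Hoeffding's inequality, the other times contribute negligibly. Call a letter $z$ *blank* if $P_z=P$. A blank letter adds at least $D_{\max}-D>0$ to the mean of $S$. Every other letter adds at least $c$ to the variance of $V$.

*Step 1: a two-dimensional bound.* Suppose one letter fills more than $(1-\eta)N$ places of $y_1^N$, with $\eta$ small. If that letter is blank, there are no relevant times. If it is not blank, $\mathcal T$ has negligible probability. We may therefore assume that two distinct letters $z,z'$ each occur at least $cN$ times in $y_1^N$.

A nontrivial linear combination of $\log r(x,z)$ and $\rho(x,z)$ has the form $s\,j(x)+t\rho(x,z)$ plus a constant, with $(s,t)\ne(0,0)$. It cannot be constant in $x$ for both $z$ and $z'$. Indeed, (9) would give $t=0$, and then $\sigma^2>0$ would give $s=0$.

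Pairing occurrences of $z$ and $z'$, we see that $(V_N,S_N)$ has as an independent summand a sum of $cN$ i.i.d. vectors not supported on a line. Such a sum gives mass at most $C/N$ to any unit square [14]. Hence

$$\tilde P\big((V_N,S_N)\in\square\big)\le C/N\quad\text{for every unit square }\square.\tag{11}$$

An estimate of this kind is also central to the converse in [8].

*Step 2: reduction to near-records.* Let $g=\lceil\sqrt N\,L\rceil$, and deal the relevant times cyclically into $g$ classes. Consider one class, $n_0<n_1<\cdots$. Its consecutive members are at least $g$ apart, while their values of $\tilde ES_n$ differ by at most $2h=o(g)$. So a fixed positive fraction of the letters between them are not blank, and

$$\operatorname{Var}(V_{n_i}-V_{n_{i-1}})\ge cg.\tag{12}$$

Put $W_i=V_{n_i}-V_N+\tilde EV_N$ and $m_i=\min(2h,W_0,\dots,W_{i-1})$. Define the near-record event

$$\mathcal R_i=\{m_i\ge-2h,\ \ W_i\le m_i+2a\},$$

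which depends only on $X_{N+1},X_{N+2},\dots$.

Outside the negligible event $|V_N-\tilde EV_N|>h$, the event $E_{n_i}$ implies $\mathcal R_i$. Given $X_{N+1},X_{N+2},\dots$, it also confines $(V_N,S_N)$ to a $2a\times2L$ rectangle. By (11),

$$\tilde P(E_{n_i})\le\frac{CaL}N\,\tilde P(\mathcal R_i)+\text{negligible}.\tag{13}$$

*Step 3: counting near-records.* We use the Cramér–Feller theorem [15]. For a sum of independent, centered, uniformly bounded variables with standard deviation $s\to\infty$, the probability of being at most $-ws$ is asymptotic to the normal tail $\Phi(-w)$, uniformly for $0\le w=o(s^{1/3})$.

Let $u=N^{1/4}$, so that $u\ge2a$ for large $N$. For $i\ge1$, apply the theorem to $W_i-W_{i-1}$, given the past. By (12), lowering a threshold by $2u$ moves it by $O(L^{-1/2})$ standard deviations. If the threshold is more than $\sqrt L$ standard deviations below the mean, the probability of falling below it is negligible. Otherwise, lowering it changes that probability by at most a constant factor. Hence

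$$\tilde P(\mathcal R_i)\le C\,\tilde P(m_i\ge-2h,\ W_i\le m_i-u)+\text{negligible}.$$

Each event on the right lowers the running minimum by at least $u$, so at most $4h/u+1$ of them occur. Thus $\sum_i\tilde P(\mathcal R_i)\le Ch/u$. Summing (13) over the $g$ classes gives the bound

$$Cg\cdot\frac{aL}N\cdot\frac hu\le CL^{5/2}aN^{-1/4}.\qquad∎$$

*Proof of Theorem 1, part 2.* Fix $\epsilon>0$. By the maximal inequality for $M_n$ and Hoeffding's inequality, the event $\mathcal T\cap\{\sup_iM_i\le N^\epsilon\}$ has probability $1-O(N^{-\epsilon})$. On this event, for large $N$, every word has $V_i\ge-L$ at all times. By (5) and Lemma 3, for all $n\in[N,N']$ we then have

$$F_n(Q)\le N^\epsilon\big(e^{-\lambda L}+CL^3N^{-1/12}\big)+M_n\xi_n+\mathbf 1_{\mathcal T}\sum_{y_1^n}e^{-V_n}\mathbf 1_{E_n}.$$

By (8) and Lemmas 3 and 4, the last two terms, summed over $n$, have expectation at most $CL^3N^{-1/12}$. Markov's inequality gives

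$$\Pr\Big(\max_{N\le n\le N'}F_n(Q)>N^{-1/12+2\epsilon}\Big)=O(N^{-\epsilon}).$$

These probabilities are summable along a sequence with $N_{l+1}=\lfloor(1+\eta)N_l\rfloor$ and $N_0$ large. So $\limsup_n\log F_n(Q)/\log n\le-\frac1{12}$ w.p.1. Since $T_n^2/n=O(\log\log n)$, Lemma 1 gives

$$\limsup_n\frac{G_n(Q)}{\log n}\le\frac12-\frac1{12}=\frac5{12}\quad\text{w.p.1.}\qquad∎$$
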